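# A Short Proof of the Error Bound for Approximate Tensor Parsing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a one-paragraph proof of the error bound of Cohen, Satta and Collins (2013) for PCFG parsing with an approximate rule tensor. The proof needs a weaker hypothesis and bounds the relative error of every tree of the grammar. A separate argument extends the bound to trees that the grammar does not generate.

## 1 Introduction

Parsing with a probabilistic context-free grammar (PCFG) can be accelerated by replacing the tensor of binary rule probabilities with a tensor of low rank. The main theorem of Cohen et al. (2013) justifies this replacement: if the two tensors are close, then so are the weights they give to the trees with $N$ words. Its proof, presented in sketch form, defines inside masses, errors and error ratios summed over pairs of subtrees. One lemma controls these quantities by induction on $N$, and a second applies Hölder's inequality. We know of no other proof of this theorem in the literature.

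Related bounds are available in other settings. Cohen and Collins (2012) treat latent-variable PCFGs, and Rabusseau et al. (2016) analyze the removal of states from a weighted tree automaton. Etessami et al. (2012) track additive errors through the inside recursion by induction, with a loss exponential in the length of the string.

Outside parsing, it is a standard device to convert additive errors into relative errors and multiply them along a product. Kearns and Singh (2002) do this for paths without low-probability transitions in the proof of their simulation lemma. The corresponding product estimate is also basic to rounding error analysis (Higham, 2002, Chapter 3).

In this paper we observe that this device, applied to a single tree, proves the whole theorem. No induction over subtrees is needed, and both lemmas disappear. The complete proof is in Section 3. Section 4 is an independent extension, which covers the ungrammatical trees that an approximate tensor can introduce.

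## 2 Preliminaries

We fix notation, mostly that of Cohen et al. (2013), and then state their result.

### 2.1 Grammars and Trees

Take a PCFG in Chomsky normal form with $m$ nonterminals and rule set $\mathcal{R}$. Its parameters are:

- $T_{a,b,c}$, the probability of the binary rule $a \to b\ c$;
- $Q_{a,x}$, the probability of the lexical rule $a \to x$;
- $\pi_a$, the probability that the root is labelled $a$.

Rules outside $\mathcal{R}$ have probability zero. We have $\sum_a \pi_a = 1$, and $\sum_{b,c} T_{a,b,c} + \sum_x Q_{a,x} = 1$ for every $a$.

For a tree $\tau$ with root $a$, let $p(\tau \mid a)$ be the product of the probabilities of its rule occurrences, and let $p(\tau) = \pi_a\, p(\tau \mid a)$. A tree with $N$ words has $N-1$ binary and $N$ lexical rule occurrences.

The grammar generates a random tree, possibly infinite, by drawing a root and expanding every nonterminal independently. Distinct finite trees are mutually exclusive outcomes of this process. Hence

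$$\sum_{\tau} p(\tau) \le 1 \qquad \text{and} \qquad \sum_{\tau \text{ with root } a} p(\tau \mid a) \le 1. \tag{1}$$

As in Cohen et al. (2013, Section 5), $\mathcal{T}(N)$ consists of the $N$-word trees in the tree language of the grammar. These trees use only rules of $\mathcal{R}$ and may have any root.

### 2.2 Approximate Tensors

Let $\hat{T} \in \mathbb{R}^{m \times m \times m}$ be arbitrary. It may be unnormalized and have negative entries. The weight $\hat{p}(\tau)$ is defined like $p(\tau)$, with $\hat{T}$ in place of $T$ and with $Q$ and $\pi$ unchanged. Set

$$\Delta = \|\hat{T} - T\|_F = \Big( \sum_{a,b,c} (\hat{T}_{a,b,c} - T_{a,b,c})^2 \Big)^{1/2}, \qquad \nu = \min_{(a \to b\ c) \in \mathcal{R}} T_{a,b,c}.$$

Theorem 1 of Cohen et al. (2013) asserts that, for every $N$ and every positive $\epsilon < 1/4$,

$$\Delta \le \frac{\epsilon \nu}{2Nm} \quad \Longrightarrow \quad \sum_{\tau \in \mathcal{T}(N)} |\hat{p}(\tau) - p(\tau)| \le \epsilon. \tag{2}$$

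## 3 Quality of the Approximation on the Tree Language

We now prove the main result. It contains Eq. 2, because $m \ge 1$.

**Theorem 1** *Let $N \ge 1$ and $0 < \epsilon \le 1$. If $\Delta \le \frac{\epsilon\nu}{2N}$, then $|\hat{p}(\tau) - p(\tau)| \le \epsilon\, p(\tau)$ for every $\tau \in \mathcal{T}(N)$, and therefore*

$$\sum_{\tau \in \mathcal{T}(N)} |\hat{p}(\tau) - p(\tau)| \le \epsilon.$$

**Proof:** Put $\delta = \epsilon/(2N)$. Every binary rule in $\mathcal{R}$ satisfies

$$|\hat{T}_{a,b,c} - T_{a,b,c}| \le \Delta \le \delta\nu \le \delta\, T_{a,b,c}.$$

A tree $\tau \in \mathcal{T}(N)$ has $N-1$ occurrences of such rules, so $\hat{p}(\tau) = p(\tau) \prod_{i=1}^{N-1} (1+\theta_i)$ with all $|\theta_i| \le \delta$. Multiplying out the product and bounding each $|\theta_i|$ by $\delta$ gives

$$|\hat{p}(\tau) - p(\tau)| \le \big( (1+\delta)^{N-1} - 1 \big)\, p(\tau) \le (e^{\epsilon/2} - 1)\, p(\tau) \le \epsilon\, p(\tau),$$

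since $1 + y \le e^y \le 1 + 2y$ on $[0,1]$. Now sum over $\tau$ and use Eq. 1. ■

Under the original hypothesis of Eq. 2, Theorem 1 applies with $\epsilon/m$ in place of $\epsilon$. The total error is then at most $\epsilon/m$.

## 4 Quality of the Approximation on Arbitrary Trees

An approximate tensor can give nonzero weight to rules outside $\mathcal{R}$, and Eq. 2 says nothing about the trees that use them. Let $\mathcal{A}(N) \supseteq \mathcal{T}(N)$ be the set of all $N$-word trees built from rules of the forms $a \to b\ c$ and $a \to x$, whether or not they belong to $\mathcal{R}$. We show that Eq. 2 remains true on $\mathcal{A}(N)$, even with $\nu$ deleted from the hypothesis. The method is the familiar telescoping of a difference of products, combined with a bound on outside probabilities.

A **context** $\kappa$ is a finite tree in which exactly one nonterminal node, the *hole*, is left unexpanded. The hole keeps its label and may be the root. The weight $q(\kappa)$ under a PCFG $q$ is the probability of the root of $\kappa$ times the probabilities of its rule occurrences.

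**Lemma 1** *Under any PCFG $q$, the contexts with exactly $k$ words have total weight at most $k+1$.*

**Proof:** The weight $q(\kappa)$ is the probability that the random tree generated by $q$ extends $\kappa$ at its hole. Suppose that one outcome extends two distinct contexts with $k$ words each. Their holes are distinct nodes $u$ and $v$.

If $u$ were an ancestor of $v$, the context at $v$ would contain the $k$ words outside $u$ and also a word below the sibling of $v$. This is impossible, and likewise with $u$ and $v$ exchanged. So one hole, say $u$, lies to the left of the other. The subtree at $u$ is then part of the finite context at $v$, so it contains a word. Thus $v$ has strictly more words to its left than $u$ has.

For each $i \in \{0, \ldots, k\}$, the $k$-word contexts with $i$ words left of the hole therefore describe mutually exclusive events. Their weights sum to at most 1, and we add over $i$. ■

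**Theorem 2** *Let $N \ge 1$ and $0 < \epsilon \le 1/2$. If $\Delta \le \frac{\epsilon}{2Nm}$, then*

$$\sum_{\tau \in \mathcal{A}(N)} |\hat{p}(\tau) - p(\tau)| \le \epsilon.$$

**Proof:** Let $d_{b,c} = \max_a |\hat{T}_{a,b,c} - T_{a,b,c}|$ and $\eta = \sum_{b,c} d_{b,c}$. Since $\sum_{b,c} d_{b,c}^2 \le \Delta^2$, the Cauchy–Schwarz inequality gives $\eta \le m\Delta \le \epsilon/(2N)$. Define a PCFG $q$ with root distribution $\pi$ and rule probabilities

$$q(a \to b\ c) = \frac{T_{a,b,c} + d_{b,c}}{1+\eta}, \qquad q(a \to x) = \frac{Q_{a,x}}{1+\eta}.$$

These sum to 1 for each $a$. Moreover, both $T_{a,b,c}$ and $|\hat{T}_{a,b,c}|$ are at most $(1+\eta)\, q(a \to b\ c)$.

Given $\tau \in \mathcal{A}(N)$, pass from $p(\tau)$ to $\hat{p}(\tau)$ by replacing $T$ with $\hat{T}$ at one binary node $v$ at a time. Removing the rule at $v$ splits $\tau$ into a context $\kappa$ and two subtrees $\tau_1$ and $\tau_2$, with roots $b$ and $c$. These pieces hold the other $2N-2$ rule occurrences. So the step at $v$ changes the weight, in absolute value, by at most

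$$(1+\eta)^{2N-2}\; d_{b,c}\; q(\kappa)\, q(\tau_1 \mid b)\, q(\tau_2 \mid c). \tag{3}$$

The triple $(\kappa, \tau_1, \tau_2)$ determines $(\tau, v)$, so it suffices to sum Eq. 3 over triples with $N$ words in total. For fixed $\tau_1$ and $\tau_2$, the context has a fixed number of words, at most $N-2$. By Lemma 1, the sum of $q(\kappa)$ is at most $N-1$. For fixed $b$ and $c$, the sums over $\tau_1$ and $\tau_2$ are each at most 1, by Eq. 1 for $q$. Summing over $b$ and $c$ last, we obtain

$$\sum_{\tau \in \mathcal{A}(N)} |\hat{p}(\tau) - p(\tau)| \le (N-1)\, \eta\, (1+\eta)^{2N-2} \le \frac{\epsilon}{2}\, e^{\epsilon} \le \epsilon. \qquad ■$$

## 5 Discussion

We close with two remarks on the difference between the theorems.

### 5.1 Approximating the Marginals

For a sentence of length $N$, the marginal $\mu(a,i,j)$ is the sum of $p(\tau)$ over the trees for that sentence in which $a$ spans words $i$ to $j$. Run with $\hat{T}$, the inside-outside algorithm computes the corresponding sum of $\hat{p}(\tau)$. This sum ranges over a subset of $\mathcal{A}(N)$ that need not lie in $\mathcal{T}(N)$, so a bound on the tree language alone does not control it. Theorem 2 shows that every marginal has absolute error at most $\epsilon$. Since $\nu \le 1$, this holds in particular under the hypothesis of Eq. 2.

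### 5.2 Dependence on the Number of Nonterminals

The factor $m$ is absent from Theorem 1, but Theorem 2 needs it. Let $N = 2^h$ with $h \ge 1$, and let $m \ge 2h$. Take nonterminals $a_1, \ldots, a_h$ and $m-h$ preterminals, one of which is $a_0$. The root is $a_h$, each rule $a_i \to a_{i-1}\ a_{i-1}$ has probability 1, and each preterminal produces a fixed word with probability 1.

Form $\hat{T}$ by adding $\Delta/(m-h)$ to $T_{a_1,b,c}$ for every pair of preterminals $b, c$. Then $\|\hat{T} - T\|_F = \Delta$ and $\hat{p} \ge p$. Every tree of nonzero weight has $N/2$ nodes labelled $a_1$, so

$$\sum_{\tau \in \mathcal{A}(N)} |\hat{p}(\tau) - p(\tau)| = \big( 1 + (m-h)\Delta \big)^{N/2} - 1 \ge \frac{Nm\Delta}{4}.$$

For these $N$ and $m$, the threshold in Theorem 2 is optimal to within a factor of 8.

## 6 Conclusion

The error bound of Cohen et al. (2013) follows from multiplying the relative errors of the rules in a single tree. This proof also saves a factor of $m$ and gives a guarantee for each tree. When ungrammatical trees are counted too, the bound still holds, the factor $m$ becomes necessary, and the smallest rule probability plays no role.
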